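# Sample Amplification against Efficient Verifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample amplifier turns $n$ draws from an unknown distribution into $n+r$ points that a verifier, who knows the distribution, cannot tell from independent draws. Axelrod et al. (2020) asked whether this becomes easier when the verifier must be efficient. We show that it does, and we determine by how much for one-pass verifiers with $S$ bits of memory.

With no assumption on the distribution, the optimal $r$ is $\Theta(n\log S/S)$. For Gaussians with known covariance it is $\Theta(n/\sqrt{\min\{d,S/\log n\}})$. For high-dimensional Gaussians with unknown covariance it is $\min\{n/\sqrt S,\,n^{3/2}/S\}$ up to logarithmic factors. These results are unconditional. Against polynomial-time verifiers, the decisional Diffie–Hellman assumption lets one labeled example of a monomial be amplified to polynomially many, although unrestricted verifiers prevent any amplification from fewer than $d$ examples.

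## 1 Introduction

Synthetic data is routinely used to enlarge training sets. How much must a generator know about a distribution for the enlarged set to be as good as a real one?

Axelrod, Garg, Sharan and Valiant (2020) formalized this question as *sample amplification*. An amplifier receives $n$ independent draws from an unknown distribution $P$. It must output $n+r$ points whose joint law is close to $P^{n+r}$ in total variation. They showed that the best $r$ is $\Theta(n/\sqrt k)$ for distributions on $k$ symbols, and $\Theta(n/\sqrt d)$ for $d$-dimensional Gaussians with known covariance.

Total variation corresponds to a verifier with unlimited resources, and against such a verifier rich classes cannot be amplified at all. Real consumers of data are more limited. Axelrod et al. therefore posed the following problem:

> "if the verifier is constrained to be an efficiently computable function, does this provide additional power to the amplifier in any natural settings?"

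They also asked whether weaker verifiers permit much larger amplification factors.

To see why a resource bound might matter, suppose $P$ is uniform on a huge unknown set of valid strings. The amplifier cannot invent a valid string, so it has to repeat one, and an unrestricted verifier finds the repetition. But a verifier can recognize a copy only if it still remembers something about that particular original. A small memory cannot hold much about most points.

We turn this observation into a general amplifier. It adds $\Omega(n\log S/S)$ points to a sample from *any* distribution and fools every one-pass verifier with $S$ bits of memory. For Gaussians we do better by hiding the repetition in linear combinations of the data. We then prove lower bounds for all amplifiers. The table gives the optimal $r$; precise conditions appear in Corollary 5.2 and Proposition 6.1.

| Class | Unrestricted verifier | One pass, $S$ bits |
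|---|---|---|
| All distributions | $0$ | $\Theta(n\log S/S)$ |
| $N(\mu,I_d)$ | $\Theta(n/\sqrt d)$ | $\Theta(n/\sqrt{\min\{d,S/\log n\}})$ |
| All Gaussians, $d\ge Cn^3$ | $0$ | $\tilde\Theta(\min\{n/\sqrt S,\ n^{3/2}/S\})$ |
| Parities, $C\log d\le n\le d/2$ | $0$ | $2^{\Omega(n)}$ if $S\le cn^2$; $0$ if $S\ge Cn^2$ |

Finally, we answer the question for polynomial-time verifiers under a standard cryptographic assumption. This result and the last row of the table are short reductions to known hardness statements. The first three rows are our main technical contribution.

### 1.1 Related Work

Axelrod, Garg, Han, Sharan and Valiant (2022) developed general amplifiers based on sufficiency and on shuffling. They obtained the rate $\Theta(n/d)$ for Gaussians with unknown covariance. Bansal, Caro and Mahajan (2026) showed that amplifying parities takes essentially as many examples as learning them. Feldman et al. (2026) applied amplification to data-dependent probability estimation. The lower bounds in this literature concern unrestricted verifiers, and we know of no earlier rates for bounded ones. Our first two amplifiers are variants of the repeat-and-shuffle and resampling procedures in the two papers of Axelrod et al.

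The difficulty of finding repetitions with little memory underlies the streaming switching lemma (Jaeger and Tessaro, 2019; Dinur, 2020). Our multi-pass bound follows Dinur in reducing from set disjointness. The factor $\log S$ in the one-pass bound parallels the $k\log k$ one-way complexity of sparse disjointness (Dasgupta, Kumar and Sivakumar, 2012).

Several other ideas enter the proofs. We bound selection bias by mutual information, as do Russo and Zou (2016). The $\sqrt S$ dependence for Gaussian correlations appears in the two-party setting of Hadar et al. (2019). Our further gain of $\sqrt{\log n}$ adapts the multiscale information argument of Braverman, Garg and Woodruff (2020). Our use of hypercontractivity to control a random direction is in the spirit of Klartag and Regev (2011). One of our verifiers uses precision sampling (Andoni, Krauthgamer and Onak, 2011).

## 2 A Formal Definition of Bounded-Memory Verification

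Throughout, $m=n+r$ and logarithms are natural. The letters $c,C$ denote positive universal constants whose values may change.

**Definition 2.1.** An **$S$-bit verifier** on a domain $\mathcal X$ consists of an initial state $M_0$ and measurable maps $\phi_j:\{0,1\}^S\times\mathcal X\to\{0,1\}^S$. On input $y_1,\dots,y_m$ it computes $M_j=\phi_j(M_{j-1},y_j)$, and it outputs a bit determined by $M_m$.

The maps are arbitrary and may depend on $P$ and on the amplifier. Only the information carried from one example to the next is limited. Random coins do not help the verifier, since their best value can be built into the maps.

**Definition 2.2.** An **amplifier** is a randomized map $A:\mathcal X^n\to\mathcal X^m$. Its **error** on $P$ is
$$\operatorname{err}_S(A,P)=\sup_f\big|\mathbb E_{X\sim P^n}f(A(X))-\mathbb E_{Z\sim P^m}f(Z)\big|,$$
where $f$ ranges over $S$-bit verifiers. The **amplification size** $r_S(\mathcal P,n)$ is the supremum of those $r$ for which one amplifier has error at most $1/3$ on every $P\in\mathcal P$.

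Allowing all measurable $f$ recovers the original definition. Discarding the last output never increases the error, so every $r$ below the amplification size is achievable.

We write $\mathcal D_k$ for the distributions on $[k]$ and $\mathcal N_d$ for $\{N(\mu,I_d):\mu\in\mathbb R^d\}$. We write $\mathcal G_d$ for all Gaussians on $\mathbb R^d$, including singular ones.

### 2.1 Examples of verifiers

**One-pass training.** Train a model by stochastic gradient descent, with parameters and optimizer state occupying $S$ bits. Accept if its population loss is below a threshold. This is an $S$-bit verifier. More generally, a small error means that the law of the trained model is nearly the same on amplified and on real data.

**Pointwise checks.** A verifier can test every example for membership in the support of $P$ using one bit. It can also store a few examples and watch for later ones that resemble them.

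### 2.2 Limitations of our definition

Our matching bounds concern one pass, in the order chosen by the amplifier. Theorem 3.1 also gives a guarantee for several passes. Memory and running time are different resources, and we treat time separately in Section 6.

## 3 Amplifying an Arbitrary Distribution

Our first amplifier separates each copy from its original by a fixed cut in the stream. Everything the verifier knows about the originals must cross that cut in $S$ bits.

**Algorithm 1: Copy.**

1. Output $X_1,\dots,X_a$, where $a=\lfloor n/2\rfloor$.
2. Choose $r$ of these points uniformly without replacement.
3. Output the chosen points together with $X_{a+1},\dots,X_n$, in uniformly random order.

**Theorem 3.1.** *Let $1\le r\le n/4$ and $S\ge2$. For every distribution $P$,*
$$\operatorname{err}_S(\mathrm{Copy},P)\le\frac{8rS}{n\log S}.$$
*Against verifiers that make $p$ passes with $S$ bits, the error is at most $CrpS/n$.*

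The state at the cut holds at most $S/a$ bits of information about a typical original. On its own this gives an error of order $\sqrt{S/n}$ per copy. The stronger bound also uses the fact that the verifier does not know where the copy will arrive.

## 4 Amplifying Gaussians

### 4.1 Known covariance

For Gaussians, the dependence can be spread evenly over all pairs of outputs.

**Algorithm 2: Spread.**

1. Set $\rho=r/(n(m-1))$, and draw $g_1,\dots,g_m\sim N(0,I_d)$ independently.
2. Output $Y_j=\bar X+\sqrt{1-\rho}\,(g_j-\bar g)$ for $j=1,\dots,m$.

Bars denote averages. The factor $\sqrt{1-\rho}$ gives each output exactly the right marginal law. This matters because the verifier can inspect a single example without restriction.

**Theorem 4.1.** *For $n\ge2$, $r\ge1$ and every $P\in\mathcal N_d$,*
$$\operatorname{err}_S(\mathrm{Spread},P)\le C\,\frac rn\sqrt{\min\Big\{d,\frac S{\log m}\Big\}}.$$

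### 4.2 Unknown covariance

Without the covariance, the amplifier cannot generate noise of its own. It can still reuse linear combinations of the data, and conceal them by random rotations. Assume that $m=2a$ is even; otherwise produce one more point and discard it. We arrange points as the rows of a matrix.

**Algorithm 3: Rotate.**

1. Use an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^n$ as coefficients to form $n-1$ linear combinations $z_0,\dots,z_{n-2}$ of the data.
2. Set $\mu_\pm=\bar X\pm\sqrt{1/a-1/n}\;z_0$.
3. Let $Z_+$ have rows $z_1,\dots,z_{a-1}$. Let $Z_-$ have rows $z_1,\dots,z_r,z_a,\dots,z_{n-2}$.
4. Draw independent uniformly random orthogonal matrices $O_\pm$ of order $a-1$. Fix an $a\times(a-1)$ matrix $E$ whose columns are orthonormal and orthogonal to $\mathbf 1$.
5. Output the rows of $\mathbf 1\mu_+^\top+EO_+Z_+$, and then those of $\mathbf 1\mu_-^\top+EO_-Z_-$.

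**Theorem 4.2.** *For $1\le r\le n/8$, every $d$ and every $P\in\mathcal G_d$,*
$$\operatorname{err}_S(\mathrm{Rotate},P)\le Cr\Big(\frac{\sqrt S}n+\frac S{n^{3/2}}\Big).$$

Thus $O(S^{2/3})$ samples suffice to produce one more. This is below the $\Omega(d)$ required against unrestricted verifiers whenever $S\ll d^{3/2}$.

## 5 Can any amplifier do better?

The next result shows that the three algorithms are essentially optimal.

**Theorem 5.1.** *Let $1\le r\le n$. In each of the following cases, every amplifier has $\operatorname{err}_S>1/2$ on some member of the class.*

1. *The class is $\mathcal D_k$, with $k\ge Cn^2/r$ and $S\ge C(n/r)\log(2n/r)$.*
2. *The class is $\mathcal N_d$, with $d\ge C(n/r)^2$ and $S\ge C(n/r)^2\log m$.*
3. *The class is $\mathcal G_d$, with $r\le\sqrt n$, $d\ge Cn^3$ and $S\ge C(n^{3/2}/r)\log^{5/2}m$.*

The first and third verifiers work point by point. They retain information about individual examples, and measure how strongly the rest of the stream repeats or correlates with each one.

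Write $r\asymp x$ when $\lfloor cx\rfloor\le r\le Cx$.

**Corollary 5.2.** *Let $n\ge2$.*

1. *If $S\ge C$ and $k\ge Cn\min\{n,S\}$, then $r_S(\mathcal D_k,n)\asymp n\log S/S$. The same holds for the class of all distributions on $\mathbb N$ or on $\mathbb R^d$.*
2. *If $d\ge C$ and $S\ge C\log n$, then $r_S(\mathcal N_d,n)\asymp n/\sqrt{\min\{d,S/\log n\}}$.*
3. *If $d\ge Cn^3$ and $S\ge C\log n$, then with $x=\min\{n/\sqrt S,\,n^{3/2}/S\}$,*
$$\lfloor cx\rfloor\le r_S(\mathcal G_d,n)\le Cx\log^{5/2}n.$$

Now take $r=1$ in Theorems 3.1 and 5.1, and use the $O(\sqrt k)$ amplifier of Axelrod et al. (2020) when it is better. For all large $k$ and $S$, the number of samples needed to amplify $\mathcal D_k$ by one point is then $\Theta(\min\{\sqrt k,\,S/\log S\})$.

## 6 Amplifying by Large Factors

In Corollary 5.2 the sample grows by at most a constant factor. Algebraic structure allows far more.

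A *parity distribution* is the law of $(x,\langle x,s\rangle)$, where $x$ is uniform on $\mathbb F_2^d$ and $s$ is unknown.

**Proposition 6.1.** *Let $C\log d\le n\le d/2$. For parity distributions, $r_S\ge2^{cn}-n$ if $S\le cn^2$, and $r_S=0$ if $S\ge Cn^2$.*

Gaussian elimination defeats amplifiers for parities in polynomial time. It is unavailable when the same linear structure is written multiplicatively.

Let $\mathbb G$ range over a family of groups of prime order $q$, with generator $g$ and efficient group operations. A *monomial distribution* is the law of $(x,\prod_i x_i^{s_i})$, where $x$ is uniform on $\mathbb G^d$ and $s\in\mathbb F_q^d$ is unknown. The decisional Diffie–Hellman (DDH) assumption says that polynomial-size circuits have negligible advantage in distinguishing $(g^u,g^v,g^{uv})$ from a uniform triple. Here "polynomial" and "negligible" refer to $\log q$.

**Proposition 6.2.** *For monomial distributions and $n<d$, every amplifier with $r\ge1$ has worst-case total variation error at least $1-3/q$. Under DDH, for any polynomially bounded $d$ and $m$, an efficient amplifier maps one example to $m$ examples with negligible error against all polynomial-size verifiers. This holds even if the verifier knows $s$ and the input example.*

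Some hardness assumption is unavoidable here. Two efficiently samplable distributions that are statistically far apart but computationally indistinguishable yield one-way functions (Goldreich, 1990).

## 7 Conclusion

Restricting the verifier gives the amplifier additional power. Bounded memory makes every distribution amplifiable, and for Gaussians the memory takes the place of the dimension. For algebraic classes, bounds on memory or time permit very large amplification factors.

We have not determined the optimal $r$ for $\mathcal D_k$ in the whole range $k\ll n\min\{n,S\}$. For unknown covariance, a logarithmic gap remains, and our lower bound needs large $d$. Sharp multi-pass rates are also open.

## A Proofs

Entropy and mutual information are in nats, so every state has entropy at most $S$.

### A.1 Proof of Theorem 3.1

We begin with a standard bound on selection bias.

**Lemma A.1.** *Let $W_1,\dots,W_N$ be independent with law $P$, and let $M$ be a jointly distributed variable with at most $2^S$ values. Let $J$ be an independent uniform index. For each value $\sigma$ of $M$, let $h_\sigma$ be bounded and satisfy $\log\mathbb E_Pe^{\pm\lambda h_\sigma}\le\psi$, where $\lambda>0$. Then*
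$$|\mathbb E\,h_M(W_J)|\le\frac{S/N+\psi}{\lambda}.$$

*Proof.* By independence,
$$I(M;W_J)\le\frac1N\sum_iI(M;W_i)\le\frac{H(M)}N\le\frac SN.$$
Apply the Donsker–Varadhan inequality to the joint law of $(M,W_J)$ and the product of its marginals. It gives $\pm\lambda\,\mathbb Eh_M(W_J)\le I(M;W_J)+\psi$. ∎

**One pass.** Define a law $H_t$ on two blocks of lengths $a$ and $b=m-a$. Choose $t$ random disjoint pairs of positions, each with one position in each block. Each pair shares one draw from $P$, and all other positions receive independent draws. Then $H_0=P^m$, and $H_r$ is the law of the output of Copy.

To compare $H_t$ with $H_{t+1}$ for $t<r$, condition on the positions and values of the first $t$ pairs. The blocks have $N=a-t\ge n/4$ and $N'=b-t\ge N$ free positions.

Let $W_1,\dots,W_N$ be the free entries of the first block, and let $M$ be the state at the cut. Let $f_\sigma(Z_1,\dots,Z_{N'})$ be the verifier's output when it starts from state $\sigma$ and the second block has free entries $Z$. For $Z\sim P^{N'}$, put
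$$h_\sigma(x)=\frac1{N'}\sum_{j}\big(\mathbb E[f_\sigma\mid Z_j=x]-\mathbb Ef_\sigma\big).$$
The acceptance probabilities under $H_{t+1}$ and $H_t$ differ by exactly $\mathbb Eh_M(W_J)$.

We have $|h_\sigma|\le1$ and $\mathbb E_Ph_\sigma=0$. The variables $\mathbb E[f_\sigma\mid Z_j]-\mathbb Ef_\sigma$ are projections of $f_\sigma$ onto orthogonal subspaces. Jensen's inequality therefore gives
$$\mathbb E_Ph_\sigma^2\le\frac1{N'}\sum_j\operatorname{Var}\big(\mathbb E[f_\sigma\mid Z_j]\big)\le\frac{\operatorname{Var}f_\sigma}{N'}\le\frac1N.$$
For $|h|\le1$ we have $e^{\pm\lambda h}\le1\pm\lambda h+e^\lambda h^2$. So Lemma A.1 applies with $\psi=e^\lambda/N$. With $\lambda=\log S$, each step costs at most $2S/(N\log S)\le8S/(n\log S)$. Summing over the $r$ steps proves the bound.

**Several passes.** We use the following theorem of Braverman and Moitra (2013); see also Göös and Watson (2016). Two players hold subsets of $[N]$ that share at most one element. Any public-coin protocol that decides whether they intersect, with success probability at least $1/2+\eta$ on every such input, communicates $\Omega(\eta N)$ bits.

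Given such an input, the players pad their sets to sizes $N$ and $N'$ with disjoint dummy elements. They publicly attach an independent draw from $P$ to every element. Each player fills the free positions of one block with the draws attached to his or her set, in random order.

This produces the conditioned $H_t$ if the sets are disjoint, and the conditioned $H_{t+1}$ otherwise. The players can simulate the verifier with $O(pS)$ bits.

Let $\alpha_0,\alpha_1$ be the two acceptance probabilities. With probability $1/2$, output the verifier's bit. Otherwise, output a coin with bias $1-(\alpha_0+\alpha_1)/2$. After negating the answer if necessary, the success probability is $1/2+|\alpha_1-\alpha_0|/4$. Each step therefore costs $O(pS/n)$. ∎

### A.2 Proof of Theorem 4.1

We first bound how much a verifier can know about a running sum. Feed it independent $G_1,\dots,G_m\sim N(0,I_d)$, where $m\ge2$. Write $W_j=G_1+\dots+G_j$ and
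$$\Phi(a,b)=\mathbb E\big\|\mathbb E[W_b-W_a\mid M_a,M_b]\big\|^2.$$

**Lemma A.2.** *For every $J\le m$, we have $\Phi(0,J)\le m\min\{d,\ 28S/\lfloor\log_2m\rfloor\}$.*

*Proof.* The bound $md$ follows from Jensen's inequality.

A law with mean $v$ has KL divergence at least $\|v\|^2/(2L)$ from $N(0,LI_d)$. Hence, if $B\sim N(0,LI_d)$ is independent of $M_a$, then
$$\mathbb E\|\mathbb E[B\mid M_a,M_j]\|^2\le2L\,I(B;M_j\mid M_a).\tag{1}$$
In particular, $\Phi(a,b)\le2(b-a)S$.

**Step 1: subadditivity.** Let $a<b<e$. Given $M_b$, the inputs up to time $b$ are independent of all later inputs and states. Therefore
$$\mathbb E[W_e-W_a\mid M_a,M_b,M_e]=\mathbb E[W_b-W_a\mid M_a,M_b]+\mathbb E[W_e-W_b\mid M_b,M_e].$$
The last term has mean zero given $(M_a,M_b)$, so the two terms are orthogonal. Jensen's inequality gives $\Phi(a,e)\le\Phi(a,b)+\Phi(b,e)$.

**Step 2: all time scales share one memory.** Fix $j$. For $2^\ell\le j$, let $\eta_\ell=H(M_j\mid M_{j-2^\ell})$. Set $\eta_{-1}=0$ and $I_\ell=\eta_\ell-\eta_{\ell-1}$. The states form a Markov chain, so $I_\ell\ge0$ and $\sum_\ell I_\ell\le S$.

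Let $B_0=G_j$, and let $B_u=W_{j-2^{u-1}}-W_{j-2^u}$ for $u\ge1$. We claim that
$$I(B_u;M_j\mid M_{j-2^u})\le I_u.$$
This is immediate for $u=0$. For $u\ge1$, both $B_u$ and $M_{j-2^u}$ are functions of the inputs up to time $j-2^{u-1}$. The entropy of $M_j$ given all those inputs is $\eta_{u-1}$, which proves the claim.

For $u\le\ell$, the Markov property shows that adding $M_{j-2^\ell}$ to the conditioning does not change $\mathbb E[B_u\mid M_{j-2^u},M_j]$. By (1), Jensen's inequality and the triangle inequality,
$$\sqrt{2^{-\ell}\,\Phi(j-2^\ell,j)}\le\sqrt2\sum_{u\le\ell}2^{-(\ell-u)/2}\sqrt{I_u}.$$
Young's convolution inequality now gives
$$\sum_{\ell:\,2^\ell\le j}2^{-\ell}\,\Phi(j-2^\ell,j)\le\frac{2S}{(1-2^{-1/2})^2}\le24S.\tag{2}$$

**Step 3: averaging.** Let $L=2^\ell$. Cut $[0,J]$ at the integers in one residue class modulo $L$. This leaves intervals of length $L$ and at most two shorter ones. Apply Step 1 and average over the residue classes:
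$$\Phi(0,J)\le\frac1L\sum_{j=L}^J\Phi(j-L,j)+4LS.$$
Sum this over $0\le\ell<\lfloor\log_2m\rfloor$. By (2), the right sides total at most $24JS+4mS\le28mS$. ∎

Let $Q_\rho$ be the joint Gaussian law of $m$ vectors, each $N(0,I_d)$, with cross-covariance $\rho I_d$ between any two.

**Lemma A.3.** *For $m\ge2$, $0\le\rho\le1/2$ and every $S$-bit verifier $f$,*
$$|\mathbb E_{Q_\rho}f-\mathbb E_{Q_0}f|\le C\rho m\sqrt{\min\{d,S/\log m\}}.$$

*Proof.* The density $q_t$ of $Q_t$ satisfies $\partial_tq_t=\sum_{i<j}\langle\nabla_i,\nabla_j\rangle q_t$, as its Fourier transform shows. Also, $Q_t$ is the law of $(\delta+\sqrt{1-t}\,G_j)_{j\le m}$ for an independent $\delta\sim N(0,tI_d)$. Differentiating this mixture gives
$$\frac d{dt}\mathbb E_{Q_t}f=\frac1{1-t}\,\mathbb E\Big[f\big((\delta+\sqrt{1-t}\,G_i)_i\big)\sum_j\langle W_{j-1},G_j\rangle\Big].\tag{3}$$

Fix $t$ and $\delta$, and regard $f$ as an $S$-bit verifier reading $G$. Let $\Delta_j=\mathbb E[f\mid G_{\le j}]-\mathbb E[f\mid G_{<j}]$. This is a function of $(M_{j-1},G_j)$, and $\sum_j\mathbb E\Delta_j^2=\operatorname{Var}f\le1$. Since $G_j$ is centered and independent of the past,
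$$\mathbb E[f\,\langle W_{j-1},G_j\rangle]=\mathbb E\big\langle\mathbb E[W_{j-1}\mid M_{j-1}],\ \mathbb E[\Delta_jG_j\mid M_{j-1}]\big\rangle.$$
Bessel's inequality gives $\|\mathbb E[\Delta_jG_j\mid M_{j-1}]\|^2\le\mathbb E[\Delta_j^2\mid M_{j-1}]$. By Cauchy–Schwarz, the expectation in (3), given $\delta$, is at most $(\sum_j\Phi(0,j-1))^{1/2}$ in absolute value. Apply Lemma A.2 and integrate over $t\in[0,\rho]$. ∎

The choice of $\rho$ in Spread satisfies $1/n=(1+(m-1)\rho)/m$. Each output therefore has covariance $I_d$, and each pair has cross-covariance $(1/n-(1-\rho)/m)I_d=\rho I_d$. So the output, centered at $\mu$, has law $Q_\rho$. Since $\rho\le1/n\le1/2$ and $\rho m\le2r/n$, Lemma A.3 proves the theorem. ∎

### A.3 Proof of Theorem 4.2

The main step shows that, after a random rotation, one row has very little influence on any bounded test. Let $\gamma=N(0,I_d)$.

**Lemma A.4.** *Let $Z$ be an $N\times d$ standard Gaussian matrix, and let $O$ be an independent uniformly random orthogonal matrix of order $N$. For $f$ with values in $[0,1]$, put $h(z)=\mathbb E[f(OZ)\mid Z_1=z]-\mathbb Ef(OZ)$. Then*
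$$\log\mathbb E_\gamma e^{\lambda h}\le C\lambda^2/N\qquad\text{for }|\lambda|\le c\sqrt N.$$

*Proof.* Let $F\subset\mathbb R^d$ have $\gamma(F)=e^{-\kappa}$, and put $w=e^\kappa\mathbf 1_F$. The matrix $B=OZ$ is standard Gaussian and independent of $O$. Moreover $Z_1=B^\top v$, where $v$ is the first column of $O$. Setting $L(B)=\mathbb E_v\,w(B^\top v)$, we obtain
$$|\mathbb E_\gamma[h\mid F]|=|\operatorname{Cov}(f(B),L(B))|\le\sqrt{\operatorname{Var}L}.$$

Let $\omega_k$ be the squared norm of the degree-$k$ Hermite component of $w$. Let $\theta$ be the inner product of two independent uniform unit vectors $v,v'\in\mathbb R^N$. Given these vectors, $B^\top v$ and $B^\top v'$ are $\theta$-correlated standard Gaussians. Since $\mathbb E\theta=0$,
$$\operatorname{Var}L=\mathbb E\sum_{k\ge2}\theta^k\omega_k.$$

Gaussian hypercontractivity states that $\sum_kt^k\omega_k\le\|w\|_{1+t}^2$ for $0\le t\le1$. Here $\|w\|_{1+t}^2\le e^{2\kappa t}$. Choosing $t=\max\{|\theta|,1/(1+\kappa)\}$ gives
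$$\sum_{k\ge2}|\theta|^k\omega_k\le\frac{\theta^2}{t^2}e^{2\kappa t}\le(1+\kappa)^2\theta^2e^{2+2\kappa|\theta|}.$$
The variable $\sqrt N\theta$ is sub-Gaussian with a universal constant. For $\kappa\le\sqrt N$, it follows that
$$|\mathbb E_\gamma[h\mid F]|\le C(1+\kappa)/\sqrt N.$$
For larger $\kappa$ the same bound holds because $|h|\le1$.

Taking $F=\{h>u\}$ and $F=\{h<-u\}$ yields $\gamma(|h|>u)\le2e^{1-cu\sqrt N}$. Thus $\sqrt N\,h$ is centered and sub-exponential with a universal constant, which gives the stated bound. ∎

We now prove the theorem. After making $m$ even, we have $r\le n/4$. Rotate commutes with affine maps of the data, and a verifier can apply such a map to each example. So we may assume $P=\gamma$. The $z_i$ are then independent standard Gaussians, independent of $\bar X$.

**Step 1: removing the shared rows.** Let $H_t$ be the output law when $Z_+$ and $Z_-$ share their first $t$ rows and all other rows are independent. The law of Rotate's output is $H_r$.

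To compare $H_t$ with $H_{t+1}$, condition on $\mu_\pm$, the first $t$ shared rows, and the first $t$ columns of $O_\pm$. The two blocks become fixed functions of $OZ$ and $O'Z'$. Here $O,O'$ are independent uniform orthogonal matrices of order $N=a-1-t\ge3n/8$, and $Z,Z'$ are standard Gaussian matrices. Under $H_t$ the latter are independent, and under $H_{t+1}$ they share their first row.

Let $M$ be the state at the cut. Let $h_\sigma$ be the function from Lemma A.4 for the rest of the verifier, started in state $\sigma$. The acceptance probabilities differ by $\mathbb Eh_M(Z_1)$.

The columns of $O$ are exchangeable, so $(M,Z_1)$ has the same law as $(M,Z_J)$ for a uniform index $J$. Lemmas A.1 and A.4, with $\lambda=c\min\{\sqrt N,\sqrt S\}$, bound the difference by
$$\frac S{N\lambda}+\frac{C\lambda}N\le C\Big(\frac{\sqrt S}n+\frac S{n^{3/2}}\Big).$$

**Step 2: removing the correlation of the means.** The vectors $\sqrt a\,\mu_\pm$ are standard Gaussian, with cross-covariance $a(2/n-1/a)I_d=(r/n)I_d$. Making them independent turns $H_0$ into $\gamma^m$.

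Given $O_\pm$ and $Z_\pm$, the verifier is an $S$-bit verifier for a stream consisting of these two vectors. By Lemma A.3 for streams of length two, this change costs at most $C(r/n)\sqrt S$. Adding the $r$ costs from Step 1 completes the proof. ∎

### A.4 Proof of Theorem 5.1

Fix an amplifier and put $\epsilon=r/n$. In each part we choose $P$ at random and give a randomized verifier whose average advantage exceeds $1/2$. Some fixed choice of $P$ and of the coins then does at least as well.

#### Part 1: discrete distributions

Let $\ell=\lceil6000n/\epsilon\rceil$. Let $P$ be uniform on a uniformly random $\ell$-element set $T\subset[100\ell]$.

The verifier forms $B\subset T$ by including each symbol independently with probability $q=\min\{1,10^4/(\epsilon^2n)\}$. It marks each stream position independently with probability $\min\{1,15/(\epsilon qn)\}$. It stores every marked item that lies in $B$, and it rejects if any of the following occurs:

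- (a) An item lies outside $T$.
- (b) Fewer than $(1+2\epsilon/3)qn$ items lie in $B$.
- (c) A stored item appears again.
- (d) More than $3000/\epsilon$ items must be stored, or $|B|>100q\ell$.

Unless (d) occurs, $|B|=O(\epsilon^{-3})$. An element of $B$ can then be stored in $O(\log(2/\epsilon))$ bits, as can a counter that stops at the threshold in (b). The total memory is $O(\epsilon^{-1}\log(2/\epsilon))$.

**Real data.** Event (a) is impossible. Event (b) is impossible if $q=1$. Otherwise, Chebyshev's inequality bounds its probability by $18/(\epsilon^2qn)<0.01$.

The expected number of stored items is at most $30/\epsilon$. Hence (c) has probability at most $30m/(\epsilon\ell)\le0.01$. Markov's inequality bounds the probability of (d) by $0.02$. The verifier rejects with probability at most $0.04$.

**Amplified data.** Given the input, any unseen symbol belongs to $T$ with probability at most $0.01$. So the probability that the amplifier outputs an unseen symbol and avoids (a) is at most $0.01$.

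The number of distinct input symbols in $B$ is stochastically dominated by $\mathrm{Bin}(n,q)$. It exceeds $(1+\epsilon/3)qn$ with probability at most $0.01$.

Outside these two events, an output that avoids (a) and (b) has at least $\epsilon qn/3$ positions holding a symbol of $B$ that appears again later. The marks are independent of the output and of $B$, so they miss all these positions with probability at most $e^{-5}$. The verifier rejects with probability at least $0.97$.

#### Part 2: known covariance

We run the mean test of Axelrod et al. (2020) on $D=\lceil10^4/\epsilon^2\rceil$ coordinates. Draw these coordinates of $\mu$ from $N(0,(2/r)I_D)$, and set the others to zero. Let $T=m\|\bar Y-\mu\|^2$, computed on the $D$ coordinates. The verifier rejects if $T>D(1+\epsilon/6)$.

For real data, $T\sim\chi_D^2$. Chebyshev's inequality gives $T\le D(1+\epsilon/12)$, except with probability $288/(D\epsilon^2)<0.03$.

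Given the amplifier's input and coins, these coordinates of $\mu$ are Gaussian with covariance $I_D/(n+r/2)$. A centered Gaussian gives a ball of fixed radius the most mass when the ball is centered at zero. Since $m/(n+r/2)\ge1+\epsilon/3$, on amplified data $T$ stochastically dominates $(1+\epsilon/3)\chi_D^2$. Hence $T\ge D(1+\epsilon/4)$, except with probability $512/(D\epsilon^2)<0.06$.

To bound the memory, also reject if a tracked coordinate of some $Y_j-\mu$ exceeds $10mD$ in absolute value. On real data this has probability at most $0.01$. Since $D=O(m^2)$, keeping each running sum to $O(\log m)$ bits then determines $T$ to within $1<D\epsilon/12$. The advantage is at least $0.9$.

#### Part 3: unknown covariance

**Proof outline.** We first force the amplifier to output linear combinations of Gaussian vectors that it cannot see. A rank argument shows that these combinations must be correlated. The verifier finds the correlations by storing each example to a random precision.

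**Step 1: forcing linearity.** Let $D=2\cdot10^6m^3$. Draw $B\in\mathbb R^{n\times D}$ with independent $N(0,\tau^2)$ entries, and draw $\beta\sim N(0,I_{n+D})$. Let $P$ be the law of $(x',x'',y)$, padded with zeros, where
$$x'\sim N(0,I_n),\qquad x''=B^\top x'+g,\qquad y=\langle\beta,(x',x'')\rangle,$$
and $g\sim N(0,I_D)$ is independent of $x'$. The input matrices satisfy $X''=X'B+G$, and $X'$ is almost surely invertible.

The verifier checks the equation for $y$ on every example. Given the input, $\beta$ remains a nondegenerate Gaussian on the orthogonal complement of the row span of $(X',X'')$. So, almost surely, an output that passes this check satisfies $(Y',Y'')=U(X',X'')$, where $U=Y'(X')^{-1}$.

The verifier computes the rows $R_j$ of $R=Y''-Y'B$ as they arrive. For real data, $R$ is standard Gaussian. For amplified data that passes the check, $R=UG$.

Given $X'$ and $G$, the total variation distance between the laws of $X'B+G$ and $X'B$ tends to zero as $\tau\to\infty$. By dominated convergence, for large $\tau$ we may treat $G$ as independent of $U$, at a cost of $0.01$ in probability. It remains to distinguish a standard Gaussian matrix from $UG$, for every fixed $U\in\mathbb R^{m\times n}$.

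**Step 2: low rank forces correlation.** Let $\Gamma=UU^\top$. The verifier rejects if some $\|R_j\|^2/D$ differs from $1$ by more than $1/(100m)$. By Chebyshev's inequality and a union bound, real data fails this test with probability at most $0.01$. If some $|\Gamma_{jj}-1|>1/(10m)$, then $UG$ fails it with probability at least $0.99$.

We may therefore assume $|\Gamma_{jj}-1|\le1/(10m)$ for all $j$. Since $\Gamma$ has rank at most $n$,
$$\|\Gamma\|_F^2\ge\frac{(\operatorname{tr}\Gamma)^2}n\ge m+r-0.4,\qquad\sum_j\Gamma_{jj}^2\le m+0.21.$$
Put $w_i=\sum_{j>i}\Gamma_{ij}^2$, $W=\sum_iw_i$ and $s=\sqrt{(m+W)\log m}$. Then $W\ge r/6$ and $\|\Gamma\|_F\le2s$.

**Step 3: the test.** We choose large constants $C_1$, $K$ and $C_2$, in that order. Draw independent uniform $u_i\in[0,1]$, and set
$$\Lambda=C_2\sqrt{m\log m}/r,\qquad D_i=1000+\lceil\Lambda/u_i\rceil.$$
Let $v_i$ be $R_i$ with all but its first $D_i$ coordinates set to zero. The verifier stores $v_i/\|v_i\|$ and accumulates
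$$T_i=\sum_{j>i}\Big(\frac{\langle R_j,v_i\rangle^2}{\|v_i\|^2}-1\Big).$$
It rejects if some $T_i$ exceeds $t=C_1\sqrt{m\log m}$.

With probability at least $0.98$, all $u_i\ge1/(100m)$ and $\sum_i1/u_i\le100m\log(100m)$. This follows from a union bound and Markov's inequality. On this event, $\sum_iD_i=O(m+\Lambda m\log m)$. If the event fails, the verifier simply rejects. Increasing the constant in $D$ if necessary, we have $D_i\le D$.

The norm test bounds all entries by a polynomial in $m$. So $O(\log m)$ bits per stored number determine every $T_i$ to within $1$. For $r\le\sqrt n$, the memory used is $O((n^{3/2}/r)\log^{5/2}m)$.

For real data, $T_i$ has the law of $\chi^2_{m-i}-(m-i)$. The chi-squared tail bound shows that, for large $C_1$, all $T_i\le t-1$ with probability at least $0.99$. In total, real data is rejected with probability at most $0.04$.

**Step 4: detecting $UG$.** The probability that no index satisfies $\Lambda w_i/u_i\ge Ks$ is at most $\exp(-\Lambda W/(Ks))$. The function $W/\sqrt{m+W}$ is increasing, and $W\ge r/6$. Hence $\Lambda W/s\ge C_2/(6\sqrt2)$. For large $C_2$, such an index $i$ exists with probability at least $0.99$. Fix one, chosen as a function of $U$ and the $u_j$ alone.

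Given $v_i$, the vector $(\langle R_j,v_i\rangle/\|v_i\|)_{j>i}$ is Gaussian. Its mean $\nu$ and covariance $\Gamma'$ are
$$\nu_j=\frac{\Gamma_{ij}\|v_i\|}{\Gamma_{ii}},\qquad\Gamma'_{jl}=\Gamma_{jl}-\frac{\Gamma_{ij}\Gamma_{il}}{\Gamma_{ii}}.$$
The variable $\|v_i\|^2/\Gamma_{ii}$ has law $\chi^2_{D_i}$, so it is at least $D_i/2$ with probability at least $0.99$. On that event, $\|\nu\|^2\ge D_iw_i/3\ge Ks/3$, and
$$\mathbb E[T_i\mid v_i]\ge\|\nu\|^2-w_i/\Gamma_{ii}-0.1\ge\|\nu\|^2/2.$$
The matrix $\Gamma'$ is positive semidefinite and is dominated by a principal submatrix of $\Gamma$. Thus
$$\operatorname{Var}(T_i\mid v_i)=2\|\Gamma'\|_F^2+4\nu^\top\Gamma'\nu\le8s^2+8s\|\nu\|^2=O(\|\nu\|^4/K).$$
For large $K$, Chebyshev's inequality gives $T_i\ge\|\nu\|^2/4>t+1$ with probability at least $0.99$. Including the loss in Step 1, amplified data is rejected with probability at least $0.96$. ∎

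### A.5 Proof of Corollary 5.2

The lower bounds on $r_S$ follow from Theorems 3.1, 4.1 and 4.2.

For the first two upper bounds, apply Theorem 5.1 with $r=\lceil C'n\log S/S\rceil$ and $r=\lceil C'n/\sqrt{\min\{d,S/\log n\}}\rceil$ respectively, where $C'$ is a large constant. The hypotheses ensure that $r\le n$.

For the third, first suppose $S\ge2C'n\log^{5/2}n$. Then $r=\lceil C'n^{3/2}\log^{5/2}n/S\rceil$ is at most $\sqrt n$, and Theorem 5.1(3) applies. For smaller $S$, use $\mathcal N_d\subset\mathcal G_d$ and the second part. This gives $r_S\le Cn\sqrt{\log n/S}\le Cx\log^{7/4}n$. ∎

### A.6 Proof of Proposition 6.1

Garg, Kothari and Raz (2020) prove the following for $C\log d\le n\le d$. Consider a one-pass algorithm with at most $cn^2$ bits and $2^{cn}$ samples. Its advantage in distinguishing the uniform law on $\mathbb F_2^d$ from the uniform law on a random $n$-dimensional subspace is $2^{-\Omega(n)}$.

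Our amplifier outputs independent uniform $\mathbb F_2$-linear combinations of its labeled examples. All labels are correct. Except with probability $2^{n-d}$, the inputs are linearly independent, and their span is then a uniformly random $n$-dimensional subspace. A verifier for a fixed $s$ gives a subspace distinguisher with the same memory, by attaching the labels itself. This proves the first claim.

For the second, let $s$ be uniform and $r=1$. The verifier checks every label. It also checks that the $n+1$ vectors, restricted to their first $n+10$ coordinates, are linearly independent. This takes $O(n^2)$ bits, and real data fails with probability at most $2^{-9}$.

If all amplified vectors lie in the span of the inputs, the rank check fails. Otherwise, the first vector outside that span has the wrong label with probability $1/2$. The advantage is at least $1/2-2^{-9}>1/3$. ∎

### A.7 Proof of Proposition 6.2

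An unrestricted verifier can take discrete logarithms, which turns a monomial into a linear function over $\mathbb F_q$. It then checks the labels and the linear independence of the first $n+1$ examples. For $n<d$, real data fails with probability at most $\sum_{i=0}^nq^{i-d}\le2/q$. For uniform $s$, amplified data passes with probability at most $1/q$, by the argument of Section A.6.

For the second claim, the amplifier maps $(x,y)$ to the examples $(x^{t_j},y^{t_j})$, $j\le m$. The $t_j\in\mathbb F_q$ are independent and uniform, and powers are taken coordinatewise. All labels are correct.

We use the random self-reduction of Naor and Reingold (1997). Given a triple $(g^u,g^v,g^w)$, draw uniform $\alpha_i,\beta_i\in\mathbb F_q$ and set
$$x_i=(g^u)^{\alpha_i}g^{\beta_i},\qquad x_i'=(g^w)^{\alpha_i}(g^v)^{\beta_i}.$$
If $w=uv$, then $x$ is uniform and independent of $v$, and $x'=x^v$. If $w\ne uv$, the map from $(\alpha_i,\beta_i)$ to the two exponents is invertible, so $(x,x')$ is uniform.

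Take $x$ as the input example and place $x'$ at position $j$. Fill earlier positions with independent random powers of $x$, and later positions with uniform vectors. Compute all labels from $s$.

Up to an error of $1/q$, this simulates one of two consecutive hybrids between real and amplified data, according to the type of the triple. The verifier's total advantage is therefore at most $m(\epsilon_{\mathrm{DDH}}+1/q)$, where $\epsilon_{\mathrm{DDH}}$ is the DDH advantage of a polynomial-size circuit. This is negligible. ∎
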